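# The Price of Irreversibility in Resource-Based Industrialization: The Case of Divisible Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resource-rich country commits to processing plants before it knows how large its resource flow will become. This paper asks what share of the optimal utility can be guaranteed, at every level of that flow, by a plan that never reduces any industry. We assume that capacity is divisible, that the resource may be left unused, and that utility is concave, upper semicontinuous and zero when nothing is built. For mean-variance utility with constant unit costs and no side constraints, one quarter can always be guaranteed, and no larger share is valid for all numbers of industries. Our main result concerns general concave utility with $m$ industries. The worst-case loss factor is then finite but exponential in $m$: it lies between $(3^{m-1}+1)/2$ and $2200^m$. The lower bound requires a very wide range of possible flows, and it already holds under constant absolute risk aversion with non-normal returns. The upper bound follows from a geometric theorem on increasing families of convex sets.

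**Keywords:** OR in natural resources; irreversible investment; mean-variance portfolio model; incremental optimization; convex geometry.

## 1. Introduction

Massol and Banal-Estañol (2014) treat the monetization of a natural resource as a portfolio problem. A government divides a known resource flow among processing industries and trades expected rents against the variance of export earnings. They find that the efficient portfolios depend on the endowment, and that eight of nine gas-rich countries hold a portfolio that could be improved by rebalancing. They also stress that the investments are largely irreversible.

These observations raise a question that a static model cannot answer. Endowments grow through successive discoveries, and plants suited to a small flow remain in place when the flow is large. Can any construction sequence stay close to the optimum throughout? We call the smallest achievable loss factor the *price of irreversibility*.

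Our first result settles the mean-variance case with divisible capacity. The worst-case price, over all numbers of industries and covariance matrices, is exactly 4. An explicit rule attains it, and the rule extends to lumpy plants at an additive loss.

Our second and main result is that the price is bounded by a function of the number $m$ of industries alone, for every upper semicontinuous concave utility that vanishes at the origin. The utility need not be increasing or smooth, and convex side constraints are allowed. The bound is $2200^m$.

Our third result is that exponential growth is unavoidable. If we keep the constant absolute risk aversion of Massol and Banal-Estañol but drop normal prices, the worst-case price is at least $(3^{m-1}+1)/2$. This is 5 for three industries and 122 for six. The worst-case price is therefore $2^{\Theta(m)}$. We do not determine the base of the exponential.

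To our knowledge, neither the finiteness of the price in fixed dimension nor its exponential growth was known. The factor 4 adapts a known pricing idea, which is credited below.

Section 2 reviews earlier work. Section 3 presents the model and the mean-variance case, and Section 4 treats general concave utility. Section 5 discusses policy appraisal, and Section 6 concludes. Appendix A contains the proofs.

## 2. Economic background

### 2.1 Irreversibility and the size of the endowment

The literature on irreversible investment mainly studies when to invest under a specified stochastic process (Pindyck, 1991). Our question concerns the composition of investment, and we place no prior on the endowment.

Irreversibility is harmless when the optimal size of every industry increases with the endowment. Concavity combined with supermodularity is a known sufficient condition (Quah, 2007). It does not cover positively correlated exports, which compete for the same capacity to bear risk. An inherited plant can also reduce utility, because it continues to add risk.

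### 2.2 Existing guarantees

Three lines of research are close to ours.

*Incremental maximization* seeks nested solutions that are good at every budget. Bernstein et al. (2017) obtain the factor 2.618 for a broad class of monotone set functions, and Disser et al. (2023) study a continuous version. Monotonicity ensures that earlier choices can waste budget but do no other harm.

*Online allocation with convex costs* allows earlier choices to be harmful. Blum et al. (2011) price a good at the marginal cost of twice the quantity already sold. Huang and Kim (2015) obtain optimal ratios for power costs, including 4 for quadratic costs. Proposition 1 uses the same doubling idea and the same kind of rising-price example. Results for non-separable objectives typically assume monotone gradients or diminishing returns (Azar et al., 2016; Eghbali and Fazel, 2016; Patton, 2025). These assumptions exclude industries that hedge one another.

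*Nested convex body chasing* asks for a short path that stays inside a shrinking convex set (Bansal et al., 2018; Bubeck et al., 2020). Our upper bound borrows from Bansal et al. the general device of working in phases and recursing on a hyperplane. Our sets grow, however, and the path must stay deep inside them without decreasing in any coordinate.

## 3. Model

### 3.1 General setup

There are $m$ industries. A portfolio $q\in\mathbb R^m_+$ lists the resource flows that they process, and $|q|=\sum_i q_i$. Inequalities between vectors are coordinatewise.

A utility $U:\mathbb R^m_+\to\mathbb R\cup\{-\infty\}$ is *admissible* if it is concave and upper semicontinuous, with $U(0)=0$. The value $-\infty$ represents side constraints. A planner who knows the flow $P$ in advance obtains

$$U^*(P)=\max\{U(q):q\ge0,\ |q|\le P\}.$$

Unlike Massol and Banal-Estañol, we allow part of the flow to remain unused.

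A *plan* is a nondecreasing map $P\mapsto q(P)\in\mathbb R^m_+$ with $|q(P)|\le P$. It has *ratio* $\gamma\ge1$ if

$$U(q(P))\ge U^*(P)/\gamma\qquad\text{for all }P>0.$$

The price of irreversibility $\gamma(U)$ is the infimum of the attainable ratios. For a finite list of flows $P_1<\dots<P_n$, the best plan solves a convex program.

Problem (P):

$$\max\ \rho\quad\text{s.t.}\quad \rho\le1,\quad 0\le q^1\le\dots\le q^n,\quad |q^k|\le P_k,\quad U(q^k)\ge\rho\,U^*(P_k)\quad\forall k.$$

It suffices to attain a given ratio on every finite list. Each $q(P)$ ranges over a compact set and all the requirements are closed, so Tychonoff's theorem then provides a plan for all $P$.

### 3.2 The mean-variance planner

Let $\mu$ be the vector of expected unit revenues net of constant unit costs, $\Phi$ the covariance matrix, and $\lambda>0$ the coefficient of risk aversion. Then

$$U(q)=\mu^Tq-\frac\lambda2\sigma(q)^2,\qquad \sigma(q)=\sqrt{q^T\Phi q}.\tag{1}$$

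Start from $P_0=0$, $q^0=0$ and $Y_0=0$. When the flow rises from $P_{k-1}$ to $P_k$, choose

$$z^k\in\arg\max\left\{\mu^Tz-\lambda\big(Y_{k-1}+\sigma(z)\big)^2:\ z\ge0,\ |z|\le P_k-P_{k-1}\right\},\tag{2}$$

and set $q^k=q^{k-1}+z^k$ and $Y_k=Y_{k-1}+\sigma(z^k)$.

This rule doubles the planner's risk aversion and treats successive investments as perfectly correlated. It uses no information about future discoveries.

**Proposition 1:** *For every utility of the form (1), rule (2) gives $U(q^k)\ge U^*(P_k)/4$ for all $k$. Hence $\gamma(U)\le4$. The supremum of $\gamma(U)$ over all $m$, $\mu$, $\lambda$ and positive semidefinite $\Phi$ equals 4.*

### 3.3 Lumpy plants and economies of scale

In the technology of Massol and Banal-Estañol, a plant in industry $i$ has a size $x\in[\underline Q_i,\overline Q_i]$, where $\underline Q_i>0$. It has a continuous cost $c_i(x)$ and an expected revenue $\overline R_ix$. Utility is expected revenue, less total cost, less $\frac\lambda2\sigma(q)^2$.

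Let $Q_i$ be a size that minimizes average cost, and put

$$\mu_i=\overline R_i-\frac{c_i(Q_i)}{Q_i},\qquad A=\sum_i\max(\mu_i,0)\,Q_i,\qquad s=\sum_i\sqrt{\Phi_{ii}}\,Q_i.$$

**Corollary 1:** *Apply rule (2) with these margins, and operate $\lfloor q_i^k/Q_i\rfloor$ plants of size $Q_i$ in industry $i$. No plant is ever closed or resized. For every $k$ and every $\varepsilon\in(0,1]$, the resulting utility is at least*

$$\frac{1-\varepsilon}{4}V(P_k)-A-\frac{\lambda s^2}{\varepsilon},$$

*where $V(P)$ is the best utility of any plant configuration using a flow of at most $P$.*

The additive loss does not depend on the endowment, and some such term is necessary. Take two riskless industries with rigid plant sizes 2 and 3, whose plants are worth 1 and $H$. A plan with a finite ratio must build the first plant at $P=2$. At $P=3$ it then earns 1 instead of $H$, which may be arbitrarily large.

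## 4. General concave utility

### 4.1 Staying deep inside a growing set

A classical theorem of Minkowski and Radon states that every nonempty compact convex set $S\subset\mathbb R^m$ has a point that belongs to $\frac1{m+1}x+\frac m{m+1}S$ for all $x\in S$ (see Grünbaum, 1963). Such a point secures a share $1/(m+1)$ of the maximum of every nonnegative concave function on $S$.

When $S$ grows, these points may have to move down in some coordinate. The next result measures the depth that can be kept without such moves.

**Proposition 2:** *Let $(S_t)$ be an increasing family, indexed by a totally ordered set, of compact convex subsets of $\mathbb R^m_+$ that contain the origin. With $\gamma=2200^m$, there are points $q_t$, nondecreasing in $t$, such that*

$$q_t\in\frac1\gamma x+\Big(1-\frac1\gamma\Big)S_t\qquad\text{for all }t\text{ and all }x\in S_t.\tag{3}$$

*For every $\gamma$ with $1\le\gamma<(3^m+1)/2$, the statement fails for some finite family of polytopes.*

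The constant does not depend on the number of sets, their shapes or their rate of growth.

### 4.2 The price of irreversibility

Apply Proposition 2 to $S_P=\{q\ge0:|q|\le P,\ U(q)\ge0\}$, and take $x$ in (3) to be an optimal portfolio. Concavity then gives the following result.

**Corollary 2:** *Every admissible utility on $m$ industries satisfies $\gamma(U)\le2200^m$.*

The same argument covers several resources and technical progress. The feasible sets may be any increasing family of compact convex subsets of $\mathbb R^m_+$ containing 0, and the admissible utility may increase pointwise over time.

For the lower bound, consider the certainty equivalent under constant absolute risk aversion,

$$U(q)=-\frac1\lambda\ln\mathbb E\,e^{-\lambda\tilde r^Tq},\tag{4}$$

where $\tilde r$ is the random vector of net unit margins. If $\tilde r$ is normal, (4) is exactly (1).

**Proposition 3:** *(i) Let $m\ge2$ and $1\le\gamma<(3^{m-1}+1)/2$. There is a utility of the form (4), with $\tilde r$ taking finitely many values, for which no plan has ratio $\gamma$.*

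*(ii) Let $m\ge3$ and $1\le\gamma<(3^{m-2}+1)/2$. There is an admissible utility, linear on a polytope and equal to $-\infty$ elsewhere, for which no plan has ratio $\gamma$.*

The factor 4 therefore survives neither the removal of normality nor the addition of arbitrary linear side constraints.

## 5. Implications for policy appraisal

The examples behind Proposition 3 use flows of very different sizes. The following bound, which adapts the standard argument for one-way trading (El-Yaniv et al., 2001), shows that this feature is necessary.

**Proposition 4:** *If only flows in an interval $[P_{\min},HP_{\min}]$ are considered, with $P_{\min}>0$ and $H\ge1$, then every admissible utility has a plan of ratio $1+\ln H$.*

Table 1. Worst-case price of irreversibility with divisible capacity

| Utility | Range of flows | Worst-case price |
|---|---|---|
| Mean-variance (1), over all $m$ | unrestricted | exactly 4 |
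| Form (4) with finitely many states, $m$ industries | unrestricted | between $(3^{m-1}+1)/2$ and $2200^m$ |
| Admissible, $m$ industries | unrestricted | between $(3^{m-1}+1)/2$ and $2200^m$ |
| Admissible, any $m$ | within a factor $H$ | at most $1+\ln H$ |

A gap between a country's portfolio and the static optimum is thus not, by itself, evidence of poor planning. In some instances, every construction sequence shows a large gap at some level of the endowment. Problem (P) computes the unavoidable gap for given data, and so provides a benchmark for portfolios built in stages.

## 6. Concluding remarks

With divisible capacity and admissible utility, the loss factor due to irreversible construction is bounded in terms of the number of industries alone, and its worst case is exponential in that number. Mean-variance utility without side constraints is a special case in which the factor never exceeds 4.

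These are worst-case results, and we make no claim about the loss in any particular country. Two questions remain open. The first is whether $(3^m+1)/2$ is the exact constant in Proposition 2. We have not tried to optimize the base 2200. The second is whether an exponential bound can be achieved when the sets are revealed one at a time. Our construction uses the whole family, which is available when the utility is known and only the final endowment is not.

## Appendix A – Mathematical Proofs

### Proof of Proposition 1

**STEP #1 (the guarantee).** Let $z$ be feasible in (2). Compare $z^k$ with $z^k+\varepsilon(z-z^k)$, use the convexity of $\sigma$, and let $\varepsilon\downarrow0$. This gives

$$\mu^Tz^k-2\lambda Y_k\sigma(z^k)\ \ge\ \mu^Tz-2\lambda Y_k\sigma(z).$$

Fix $n$ and $x\ge0$ with $|x|\le P_n$. Take $z=x(P_k-P_{k-1})/P_n$ and sum over $k\le n$. Since $2Y_k\sigma(z^k)\ge Y_k^2-Y_{k-1}^2$ and $Y_k\le Y_n$,

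$$\mu^Tq^n\ge\lambda Y_n^2+\mu^Tx-2\lambda Y_n\sigma(x).$$

Put $W=\mu^Tq^n-\frac\lambda2Y_n^2$. Then $U(q^n)\ge W$, because $\sigma(q^n)\le Y_n$. Taking $x=0$ gives $W\ge\frac\lambda2Y_n^2$. For general $x$, completing the square gives $W\ge\mu^Tx-2\lambda\sigma(x)^2$. With $x$ equal to one quarter of an optimal portfolio, we obtain

$$W\ge\max\left\{\tfrac14U^*(P_n),\ \tfrac\lambda2Y_n^2\right\}.\tag{5}$$

**STEP #2 (sharpness).** Suppose that every utility (1) has a plan of ratio $1/\rho$. Take $\lambda=1$, $\mu_i=iL^{-i}$ and $\Phi_{ij}=L^{-i-j}$, where $L>1$. In the variables $y_i=L^{-i}q_i$,

$$U=\sum_iiy_i-\tfrac12|y|^2.$$

At the flow $P_k=kL^k$, where $k\le m$, specializing in industry $k$ yields $k^2/2$.

Let $y^k$ be the plan at $P_k$. Its utility is nonnegative, so $|y^k|\le2m$. The resource constraint gives $y^k_i\le k/L$ for $i>k$. Along a subsequence with $L\to\infty$, we obtain limits $y^1\le\dots\le y^m$, with $y^k$ supported on $\{1,\dots,k\}$.

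Put $X_k=|y^k|$ and $X_0=0$. Then $\sum_iiy_i^k\le\sum_{j\le k}j(X_j-X_{j-1})$, and therefore

$$kX_k-\sum_{j<k}X_j-\tfrac12X_k^2\ \ge\ \tfrac12\rho k^2.\tag{6}$$

In particular, $X_k\le2k$. A diagonal argument with $m\to\infty$ gives an infinite nonnegative sequence satisfying (6).

Let $a=\liminf X_k/k$. Divide (6) by $k^2$ and follow a subsequence along which $X_k/k\to a$. We get $a-a/2-a^2/2\ge\rho/2$, so $\rho\le a(1-a)\le1/4$. *Q.E.D.*

### Proof of Corollary 1

No plant has a lower average cost than one of size $Q_i$, so $V(P)\le U^*(P)$. Rounding down preserves monotonicity. It lowers expected net revenue by at most $A$ and leaves a standard deviation of at most $Y_k+s$. The utility is thus at least

$$W-A-\lambda Y_ks-\tfrac\lambda2s^2,$$

with $W$ defined as above for $n=k$. The result follows from $\lambda Y_ks\le\frac{\varepsilon\lambda}2Y_k^2+\frac{\lambda s^2}{2\varepsilon}$ and (5). *Q.E.D.*

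### Two lemmas

For a finite sequence of points $\xi_1,\dots,\xi_n$, write

$$K_t=\operatorname{conv}\{0,\xi_1,\dots,\xi_t\},\qquad B_t=\operatorname{conv}\{\pm\xi_1,\dots,\pm\xi_t\}.$$

If the points lie in $\mathbb R^d_+$, an *$M$-track* is a sequence $c_1\le\dots\le c_n$ with $c_t\in\xi_t+MK_t$ for all $t$.

We repeatedly use the following facts. If $K$ is convex and contains 0, and $0\le a\le b$, then $aK\subseteq bK$ and $aK+bK=(a+b)K$.

Lemma 1 is used to construct tracks. It allows negative values because its proof projects the points onto hyperplanes. Define the increasing function $\phi$ by $\phi(u)=u$ for $0\le u\le1$ and $\phi(u)=2-1/u$ for $u\ge1$.

**Lemma 1:** *Let $\xi_1,\dots,\xi_n$ lie in a real vector space of dimension $d$. Let $\ell_1,\dots,\ell_m$ be linear functionals with $\ell_i(\xi_t)\ge-1$ for all $i$ and $t$. Put*

$$Z_t=\{v\in B_t:\ell_i(v)\ge-1\ \ \forall i\},\qquad w_{ti}=\max_{s\le t}|\ell_i(\xi_s)|,\qquad \Theta_t=\exp\Big(\frac12\sum_i\phi(w_{ti})\Big),$$

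*and $G=780^d\,\Theta_n$. Then there are points $c_0=0,c_1,\dots,c_n$ and numbers $\tau_t\ge0$ such that*

$$c_t\in\xi_t+GK_t,\qquad c_t-c_{t-1}\in\tau_tZ_n,\qquad\sum_t\tau_t\le G.$$

*Proof.* Each $Z_t$ is convex and contains $K_t$. The sequence $\Theta_t$ is nondecreasing and lies in $[1,e^m]$. Set $w_{0i}=0$ and $\Theta_0=1$.

We use induction on $d$. On an initial run of zero points, take $c_t=0$ and $\tau_t=0$. This settles $d=0$ and lets us assume $\xi_1\ne0$. The induction step has five parts.

**STEP #1 (phases).** Let $t_0=0$ and $t_1=1$. For $j\ge1$, let $t_{j+1}$ be the first $t$ with $2B_{t_j}\subseteq B_t$. If there is none, put $t_{j+1}=n+1$ and $J=j$. Phase $j$ consists of the dates from $t_j$ to $n_j=t_{j+1}-1$. It is nonempty because $B_{t_j}$ is bounded and nonzero.

With $\delta_j=\min(1,2^{j+1-J})$, we have

$$B_{n_j}\subseteq\delta_jB_n,\qquad\sum_j\delta_j\le3.\tag{7}$$

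Put $g_j=780^{d-1}\Theta_{n_j}$. These numbers are nondecreasing and at least 1.

**STEP #2 (one phase).** Fix $j$. Since $2B_{t_j}\not\subseteq B_{n_j}$, some $p\in\{\xi_1,\dots,\xi_{t_j}\}$ satisfies $2p\notin B_{n_j}$. By separation, there is a linear functional $f$ with $f(p)=1$ and $|f|<2$ on $B_{n_j}$.

For $t$ in the phase, define

$$\xi'_t=\xi_t-f(\xi_t)p\in\ker f,\qquad D_i=3+2\max(\ell_i(p),0),\qquad\ell_i'=\ell_i/D_i.$$

As $\ell_i(p)\ge-1$, we have $\ell_i(\xi'_t)\ge-1-2|\ell_i(p)|\ge-D_i$. The primed data therefore satisfy the hypothesis of the lemma in dimension $d-1$.

Let $K'_t$ be their convex hulls with the origin, and let $Z'$ and $\Theta'$ be their final values of $Z$ and $\Theta$. Since $\xi'_t\in3B_{n_j}$ and $D_i\ge3$, we have $\Theta'\le\Theta_{n_j}$. Induction gives points $c'_t\in\xi'_t+g_jK'_t$, starting from 0, whose increments lie in $\tau'_tZ'$ with $\sum\tau'_t\le g_j$.

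If $v\in Z'$, then $v+2p\in5B_{n_j}$ and $\ell_i(v+2p)\ge-D_i+2\ell_i(p)\ge-5$. Hence

$$Z'+2p\subseteq5Z_{n_j}.\tag{8}$$

Define

$$a_t=c'_t+\Big(4g_j+2\sum_{t_j\le s\le t}\tau'_s\Big)p.$$

We can write $c'_t=\xi_t+\eta-f(\xi_t+\eta)p$ with $\eta\in g_jK_t$, and $|f(\xi_t+\eta)|\le2+2g_j\le4g_j$. Thus $a_t-\xi_t-\eta$ is a multiple of $p$ with a coefficient in $[0,10g_j]$. It follows that

$$a_t\in\xi_t+11g_jK_t\subseteq12g_jK_t.\tag{9}$$

Put $\kappa_{t_j}=5\tau'_{t_j}+4g_j$, and $\kappa_t=5\tau'_t$ for the other dates of the phase. By (8),

$$a_{t_j}\in\kappa_{t_j}Z_{n_j},\qquad a_t-a_{t-1}\in\kappa_tZ_{n_j}\ \ (t_j<t\le n_j),\qquad\sum_{t=t_j}^{n_j}\kappa_t\le9g_j.\tag{10}$$

**STEP #3 (a correcting vector).** The number of phases is unbounded, so the bounds (10) cannot simply be added. We first correct the increments.

Let $u_i=w_{t_j,i}$ and $I=\{i:u_i>1\}$. Put $\chi_i=1/u_i$ for $i\in I$, and $\chi_i=\min(1,w_{n_j,i})$ otherwise. Let

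$$h_j=\min\Big(1,\sum_i\chi_i\Big).$$

We claim that some $r_j\in K_{t_j}$ satisfies

$$Z_{n_j}+r_j\subseteq2(\delta_j+h_j)Z_n.\tag{11}$$

Let $v\in Z_{n_j}$. For any $r_j\in K_{t_j}$, (7) gives $v+r_j\in2\delta_jB_n$. It remains to ensure that $\ell_i(v+r_j)\ge-2h_j$ for all $i$.

If $\sum_{i\in I}1/u_i>1/2$, then $2h_j\ge1$, and $r_j=0$ works.

Otherwise, for each $i\in I$, choose $x^i\in K_{t_j}$ with $\ell_i(x^i)=u_i$. This is possible because $u_i>1$ and $\ell_i\ge-1$ on $K_{t_j}$. Put

$$r_j=\sum_{i\in I}\frac2{u_i}x^i.$$

The weights sum to at most 1, so $r_j\in K_{t_j}$. For $i\in I$, we have $\ell_i(r_j)\ge2-1=1$, hence $\ell_i(v+r_j)\ge0$. For $i\notin I$, both $\ell_i(v)$ and $\ell_i(r_j)$ are at least $-\chi_i\ge-h_j$. This proves (11).

**STEP #4 (joining the phases).** We construct $c_t=a_t+b_t$ so that $b_t\in42g_jK_{t_j}$ throughout phase $j$.

Let $a$ and $b$ be the last values of $a_t$ and $b_t$ in phase $j-1$, with $a=b=0$ if $j=1$. By (9), $a\in12g_jK_{t_j}$. For $j>1$, we also have

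$$b\in42g_jK_{t_{j-1}}\subseteq21g_jB_{t_j}.$$

In all cases we can therefore write $b=z^+-z^-$, where $z^\pm\in\theta^\pm K_{t_j}$, $\theta^\pm\ge0$ and $\theta^++\theta^-\le21g_j$. For $t$ in phase $j$, set

$$b_t=a+z^++\Big(\theta^-+\sum_{t_j\le s\le t}\kappa_s\Big)r_j.$$

Then $b_t\in(12+21+9)g_jK_{t_j}$, as required. By (9), $c_t\in\xi_t+53g_jK_t\subseteq\xi_t+GK_t$.

The first increment of the phase is

$$c_{t_j}-(a+b)=z^-+a_{t_j}+(\theta^-+\kappa_{t_j})r_j\in(\theta^-+\kappa_{t_j})(Z_{n_j}+r_j).$$

Each later increment lies in $\kappa_t(Z_{n_j}+r_j)$. These coefficients sum to at most $30g_j$ over the phase. By (11), we obtain $c_t-c_{t-1}\in\tau_tZ_n$ with

$$\sum_t\tau_t\le60\cdot780^{d-1}\sum_j\Theta_{n_j}(\delta_j+h_j).\tag{12}$$

**STEP #5 (summation).** In phase $j$, we have $w_{t_{j-1},i}\le u_i/2$ and $w_{n_j,i}\ge u_i$. Consequently

$$\phi(w_{n_j,i})-\phi(w_{t_{j-1},i})\ge\chi_i/2.$$

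There are three cases to check:

- If $u_i\le1$, the left side is at least $\chi_i-u_i/2$, and $u_i\le\chi_i$.
- If $1<u_i\le2$, it is at least $2-1/u_i-u_i/2\ge1/2$.
- If $u_i>2$, it is at least $1/u_i$.

Summing over $i$ gives $\sum_i\chi_i\le4\ln(\Theta_{n_j}/\Theta_{t_{j-1}})$. Since $\min(1,4x)\le5(1-e^{-x})$ for $x\ge0$,

$$\Theta_{n_j}h_j\le5\big(\Theta_{n_j}-\Theta_{t_{j-1}}\big).$$

As $n_j<t_{j+1}$, the intervals $[t_{j-1},n_j]$ with $j$ of a given parity are disjoint. Hence $\sum_j\Theta_{n_j}h_j\le10\Theta_n$. Together with (7) and (12), this gives

$$\sum_t\tau_t\le60\cdot13\cdot780^{d-1}\Theta_n=G.\qquad\textit{Q.E.D.}$$

**Lemma 2:** *If $d\ge1$ and $0\le M<(3^d-1)/2$, some finite sequence in $\Delta_d=\{x\in\mathbb R^d_+:|x|\le1\}$ has no $M$-track.*

*Proof.* Fix $M\ge0$. Say that a sequence *forces* $\beta$ if the last point $c$ of each of its $M$-tracks satisfies $|c|>\beta$.

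This property is preserved when zeros are placed before the sequence. It is also preserved by small perturbations of the points. To see this, note that a track is described by nonnegative weights that sum to at most $M$ at each date. By compactness, tracks with $|c|\le\beta$ for a convergent family of sequences yield such a track for the limit.

We show by induction on $d$ that every $\beta<(3^d-1)/2$ is forced by a sequence in $\Delta_d$. For $d=1$, use the single point 1.

**STEP #1 (construction).** Suppose that $\xi_1,\dots,\xi_n\in\Delta_d$ forces $\beta\ge0$, and let $0<\varepsilon<1/4$. Choose numbers $0=\delta_0<\delta_1<\dots<\delta_n\le\varepsilon$ with $M\delta_{t-1}\le\varepsilon\delta_t$, and an integer $N\ge3(1+M)/(\varepsilon\delta_1)$.

Write points of $\mathbb R^{d+1}$ as $(x,y)$ with $y\in\mathbb R$. The new sequence has three parts:

(a) for $t=1,\dots,n$, a block that repeats $N$ times the pair $(\xi_t,|\xi_t|)$, $(\xi_t,|\xi_t|+\delta_t)$;

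(b) the point $(0,1)$;

(c) the points $(L\xi_1,0),\dots,(L\xi_n,0)$, where $L\ge1/\varepsilon$ is chosen below.

The linear functional $z(x,y)=y-\sum_ix_i$ is nonnegative on parts (a) and (b). Consider any $M$-track of the new sequence.

**STEP #2 (part (a) doubles the bound).** During part (a), the track is nondecreasing and its coordinates sum to at most $3(1+M)$. In block $t$, some pair therefore has track points $c^-\le c^+$ with $|c^+-c^-|\le\varepsilon\delta_t$. As $z(c^+)\ge\delta_t$, we get $z(c^-)\ge(1-\varepsilon)\delta_t$.

The point $c^-$ equals $(\xi_t,|\xi_t|)$ plus a nonnegative combination of the points seen so far, of total weight at most $M$. Let $\alpha$ be the weight of $(\xi_t,|\xi_t|+\delta_t)$ in this combination. Then $z(c^-)\le\alpha\delta_t+M\delta_{t-1}$, so $\alpha\ge1-2\varepsilon$.

The $x$-part of $c^-$ thus lies in $(2-2\varepsilon)\xi_t+MK_t$. Divided by $2-2\varepsilon$, these $n$ vectors form an $M$-track of the original sequence. At the end of part (a), the track therefore has $|x|>(2-2\varepsilon)\beta$.

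**STEP #3 (part (b) adds one).** At the point $(0,1)$, the track has $z\ge1$. From that date on, it has $y>(2-2\varepsilon)\beta+1$.

**STEP #4 (part (c) adds the bound again).** Take the $x$-parts of the whole new sequence and of its track, and divide them by $L$. The result is again a sequence with an $M$-track. As $L\to\infty$, that sequence tends to $0,\dots,0,\xi_1,\dots,\xi_n$, so it forces $\beta$ when $L$ is large. For such an $L$, every $M$-track ends with $|x|/L>\beta$.

The map $(x,y)\mapsto(x/L,y)/(1+2\varepsilon)$ is a bijection on tracks and sends the new sequence into $\Delta_{d+1}$. The image forces

$$\frac{(3-2\varepsilon)\beta+1}{1+2\varepsilon},$$

which tends to $3\beta+1$ as $\varepsilon\to0$. This completes the induction.

**Conclusion.** If $M<(3^d-1)/2$, take a sequence in $\Delta_d$ that forces $M$, and append the point 0. An $M$-track would have $|c|>M$ just before the last date and $|c|\le M$ at the last date. This contradicts monotonicity. *Q.E.D.*

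### Proof of Proposition 2

Let $\gamma=2200^m$ and $M=\gamma-1$. Note that $M\ge(780e)^m$.

**STEP #1 (finite sequences).** Given a finite sequence in $\mathbb R^m_+$, apply Lemma 1 with $d=m$ and $\ell_i(x)=\Lambda x_i$, where $\Lambda>0$. We obtain points $c_t\in\xi_t+MK_t$ whose coordinates decrease by at most $M/\Lambda$ at each date. A subsequential limit as $\Lambda\to\infty$ is an $M$-track.

**STEP #2 (arbitrary families).** Take finitely many indices $t_1<\dots<t_k$ and nonempty finite sets $A_j\subseteq S_{t_j}$. Form the sequence that cycles $N$ times through $A_1$, then $N$ times through $A_2$, and so on. By Step #1 it has an $M$-track, whose coordinates sum to at most a constant $R$ independent of $N$.

In block $j$, the track increases in total by at most $R/N$ during some cycle. Select the first track point of that cycle. Along a subsequence with $N\to\infty$, the selected points converge to $c^1\le\dots\le c^k$, and $c^j\in x+MS_{t_j}$ for every $x\in A_j$. The points $q_{t_j}=c^j/\gamma$ lie in $S_{t_j}$ and satisfy (3) for all $x\in A_j$.

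Every finite collection of the required closed conditions can thus be met in the compact space $\prod_tS_t$. Hence all of them can be met at once.

**STEP #3 (lower bound).** Let $1\le\gamma<(3^m+1)/2$. Take the sequence of Lemma 2 with $d=m$ and $M=\gamma-1$, and let $S_t=K_t$. If nondecreasing points $q_t$ satisfied (3), the points $\gamma q_t$ would form an $M$-track. *Q.E.D.*

### Proof of Proposition 3

**STEP #1 (a polyhedral utility).** For (i), let $d=m-1$ and $M=\gamma-1$. By Lemma 2, some sequence $\xi_1,\dots,\xi_n\in\Delta_d$ has no $M$-track. For $L\ge2$, put

$$x_t=(\xi_t,L^{2t}),\qquad P_t=|x_t|\le2L^{2t},\qquad X=\operatorname{conv}\{0,x_1,\dots,x_n\}.$$

For $q\in X$, define

$$U_0(q)=\max\Big\{\sum_s\theta_sL^s:\ q=\sum_s\theta_sx_s,\ \theta\ge0,\ \sum_s\theta_s\le1\Big\}.$$

This function is concave and polyhedral, with $U_0(0)=0$ and $U_0(x_t)\ge L^t$. We claim that, for large $L$, the following system has no solution:

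$$q^1\le\dots\le q^n,\qquad q^t\in X,\qquad|q^t|\le P_t,\qquad U_0(q^t)\ge L^t/\gamma.\tag{13}$$

Suppose that it has a solution for arbitrarily large $L$, and let $\theta_{ts}$ be optimal weights for $q^t$. For $s>t$, the resource constraint gives $\theta_{ts}\le2L^{2t-2s}$. Hence $\theta_{ts}L^s\le2L^{t-1}$ for every $s\ne t$, and $\theta_{tt}\ge1/\gamma-2n/L$.

Pass to a subsequential limit of the weights as $L\to\infty$. In the limit, $\theta_{ts}=0$ for $s>t$ and $\theta_{tt}\ge1/\gamma$. The vectors $\gamma\sum_s\theta_{ts}\xi_s$ are nondecreasing in $t$, so they form an $M$-track. This contradiction proves the claim. Fix such an $L$.

**STEP #2 (removing the side constraints).** Write $X=\{q:C_b(q)\le0\ \forall b\}$ and $U_0=\min_aA_a$ on $X$, with finitely many affine functions $A_a$ and $C_b$. For $k\ge1$, put

$$U_k(q)=\min_aA_a(q)-k\max\{0,\max_bC_b(q)\}.$$

This function agrees with $U_0$ on $X$. For some $k$, there is no nondecreasing sequence of portfolios with

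$$|q^t|\le P_t,\qquad U_k(q^t)\ge L^t/\gamma-1/k\qquad\text{for all }t.\tag{14}$$

Otherwise, a subsequential limit as $k\to\infty$ would solve (13). Fix such a $k$.

**STEP #3 (a distribution of margins).** We can write $U_k(q)=\min_{\omega\le N}(a_\omega+r_\omega^Tq)$, where $\min_\omega a_\omega=U_k(0)=0$. Let $\tilde r=r_\omega$ with probability proportional to $e^{-\lambda a_\omega}$. The utility (4) is then

$$U(q)=-\frac1\lambda\ln\sum_\omega e^{-\lambda(a_\omega+r_\omega^Tq)}+\frac1\lambda\ln\sum_\omega e^{-\lambda a_\omega}.$$

It differs from $U_k$ by at most $(\ln N)/\lambda$. Choose $\lambda$ so that this is at most $1/(2k)$. Then $U^*(P_t)\ge L^t-1/(2k)$, and a plan of ratio $\gamma$ would satisfy (14). This proves (i).

For (ii), let $d=m-2$ and $x_t=(\xi_t,L^{2t},L^t)$. We still have $|x_t|\le2L^{2t}$, and $U_0$ is now the last coordinate. Step #1 applies unchanged. *Q.E.D.*

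### Proof of Proposition 4

Consider flows $P_1<\dots<P_n$ in the interval, with optimal portfolios $x^k$ and values $F_k=U^*(P_k)$. By concavity, $F_k/P_k$ is nonincreasing. If $F_1=0$, all the values are zero and the zero plan suffices.

Otherwise, put $\theta_1=1$ and, for $k>1$,

$$\theta_k=1-\frac{F_{k-1}}{F_k}\le1-\frac{P_{k-1}}{P_k}\le\ln\frac{P_k}{P_{k-1}}.$$

These weights are nonnegative and sum to at most $\gamma=1+\ln H$. They also satisfy $\sum_{j\le k}\theta_jP_j\le P_k$ and $\sum_{j\le k}\theta_jF_j=F_k$. The portfolios $q^k=\gamma^{-1}\sum_{j\le k}\theta_jx^j$ are therefore feasible and nondecreasing. By concavity and $U(0)=0$, we have $U(q^k)\ge F_k/\gamma$. *Q.E.D.*
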